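\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\PN}{\mathcal{P}_{N}}
\newcommand{\PIN}{\mathcal{P}_{\infty}}
\newcommand{\LPRS}{L_{\mathsf{PR,SYM}}}
\newcommand{\LCOS}{L_{\mathsf{CO,SYM}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Mean-Field Team against Team Games Can Require Common Randomness: a Counterexample and a Short Proof of a Corrected Existence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study games between two large teams with decentralized information and mean-field interaction. The main theorem of Sanjari, Saldi and Y\"uksel (arXiv:2210.07339, October 2022) asserts that the infinite-population game has a Nash equilibrium that is symmetric within teams and uses only private randomness. We show that this statement is false, by a quadratic game that satisfies all of its hypotheses. We then give a short proof of a corrected statement. For static games with compact action sets, bounded continuous costs, and observations that are conditionally i.i.d.\ within each team, conditionally independent across teams, and have bounded densities, a symmetric equilibrium exists once each team is allowed common randomness. Every symmetric equilibrium is an approximate equilibrium for large finite teams. The original conclusion holds exactly when an associated two-player game has a pure equilibrium. The proof uses Chebyshev's inequality and Glicksberg's theorem, and needs no de Finetti representation. The results extend to finite-horizon dynamic games with continuous data whose observations admit an independent reduction with bounded continuous densities.
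\end{abstract}

\section{Introduction.}

A team is a group of decision makers (DMs) who have one cost but different information. In a game between teams, a Nash equilibrium (NE) must withstand a joint deviation by all DMs of a team. If these DMs randomize independently, the team's strategy set is not convex, and an equilibrium may fail to exist \cite{AB,SV}. Common randomness within each team restores convexity \cite{HBY}.

Sanjari, Saldi and Y\"uksel \cite{SSY} asked whether common randomness is still needed when the teams are large and interact through mean fields. Their main result, \cite[Theorem 3]{SSY}, with its dynamic counterpart \cite[Theorem 6]{SSY}, says that it is not: the infinite-population game is claimed to have a symmetric, independently randomized NE. Their argument combines a fixed point for representative DMs with de Finetti type results from their work on single teams \cite{SSYteam}. All our statements about \cite{SSY} concern its arXiv version of October 2022. We make no claim about the hypotheses of the later journal version.

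The aim of this paper was a simpler proof of that result. \emph{No proof of the statement as printed is possible, because it is false.} Independent randomization averages out in a large team and makes the team's mean field predictable, which an opponent can exploit. We therefore prove a corrected theorem, and determine exactly when the printed conclusion holds.

The closest earlier observation is due to Guan, Afshari and Tsiotras \cite{GAT}. In a finite-state zero-sum model with mean-field sharing, they found that best responses need not be convex and that an equilibrium need not exist. They attributed the contrast with \cite{SSY} to the discreteness of their model. Our example shows that the failure occurs within the hypotheses of \cite{SSY}. Lambrecht and Lauri\`ere \cite{LL} prove existence with team-level randomization in a discounted infinite-population game run by central players, without a finite-population approximation. Subramanian, Kumar and Mahajan \cite{SKM} obtain such an approximation under mean-field sharing, for deviations in which all DMs of a team use the same policy.

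Our main device is to replace a team of dissimilar DMs by the average of their policies. This idea is not new. Bayraktar and Kara \cite{BK} use it for a single decentralized team with Lipschitz data, and related arguments appear in \cite{GAT,Lacker}. We use it as an estimate that is uniform in the policies of both teams. All our results on the infinite-population game, other than the counterexample, follow from this estimate and a standard fixed point theorem.

\subsection{Contributions.}

\begin{enumerate}
\item Theorem \ref{thm:counter} refutes \cite[Theorems 3 and 6]{SSY}. In the example, symmetric privately randomized profiles are not even $\epsilon$-equilibria for $\epsilon<1/8$.

\item Theorem \ref{thm:main} is the corrected static theorem. It assumes conditionally independent observations with bounded densities, identical within teams, compact action sets, and continuous costs with an integrable bound (Assumptions \ref{as:obs} and \ref{as:cost}). It gives a symmetric NE with common randomness, and shows that every symmetric NE is an approximate NE for large finite teams, against arbitrary deviations.

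\item Under the same assumptions, Theorem \ref{thm:private} gives a necessary and sufficient condition for the printed conclusion. The condition holds if each team's cost is convex in its own action distribution.

\item Theorem \ref{thm:dyn} extends the corrected theorem and this criterion to dynamic games with an independent reduction (Assumption \ref{as:dyn}). We do not treat the alternative, nested reduction of \cite{SSY}.
\end{enumerate}
The static existence theorems of \cite{SSY} for finite teams are not affected by the counterexample. Theorem \ref{thm:finite} records a short proof of them.

\section{Problem formulation.}

\subsection{Problems studied.}

There are two players $i=1,2$, and $-i$ denotes the opponent of $i$. Player $i$ is a team of $N_i$ DMs. We write $N=(N_1,N_2)$, and $N\to\infty$ means $\min(N_1,N_2)\to\infty$. Restricting the ratio $N_1/N_2$, as in \cite{SSY}, changes nothing below. The space $\PP(S)$ of Borel probability measures on a separable metric space $S$ carries the weak topology.

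A policy $P^i$ of player $i$ is a random assignment of decision rules to its DMs; see Section \ref{sec:top}. It is drawn independently of the opponent's assignment and of the exogenous variables. In the finite game $\PN$, player $i$ has expected cost $J^i_N(P^1,P^2)$. In the mean-field game $\PIN$, a policy assigns rules to DMs $k=1,2,\dots$, and
\[
J^i_\infty(P^1,P^2)=\limsup_{N\to\infty}J^i_N(P^1,P^2),
\]
where $J^i_N$ involves only the first $N_j$ DMs of each player $j$.

\begin{definition}
A profile $(P^1,P^2)$ is an $\epsilon$-NE of $\PN$ (of $\PIN$) if neither player $i$ can lower $J^i_N$ (respectively $J^i_\infty$) by more than $\epsilon$ by changing $P^i$ to any other policy. A $0$-NE is a NE.
\end{definition}

We ask whether $\PIN$ has a symmetric NE, whether it can be taken privately randomized, and whether it is an approximate NE of $\PN$.

\subsection{Static games.}

Let $\omega_0$ be an exogenous variable with values in a Borel space. DM $k$ of player $i$ observes $y^i_k\in\Y^i$ and chooses $u^i_k\in\U^i$, where $\Y^i$ and $\U^i$ are Borel subsets of Euclidean spaces. With $\hat\lambda^i=\frac1{N_i}\sum_k\delta_{u^i_k}$, the cost is
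\begin{equation}\label{eq:cost}
J^i_N=\E\,\frac1{N_i}\sum_{k=1}^{N_i}c^i\big(\omega_0,u^i_k,\Xi^1(\hat\lambda^1),\Xi^2(\hat\lambda^2)\big).
\end{equation}
Here $\Xi^j$ is a continuous map from $\PP(\U^j)$ to a Euclidean space, and $c^i(\omega_0,u,\xi^1,\xi^2)\ge0$ is Borel.

\begin{assumption}\label{as:obs}
Given $\omega_0$, all observations are independent, and $y^i_k$ has law $p^i(y,\omega_0)Q^i(dy)$, where $Q^i\in\PP(\Y^i)$ and $p^i$ is bounded and Borel.
\end{assumption}

\begin{assumption}\label{as:cost}
The set $\U^i$ is compact, $c^i(\omega_0,\cdot)$ is continuous, and $c^i(\omega_0,\cdot)\le b(\omega_0)$ for some $b$ with $\E\, b(\omega_0)<\infty$.
\end{assumption}

These are Assumptions 2--4 of \cite{SSY}, in the form in which they are used there. A bound on the cost is not listed in their Assumption 4, but their proof of Theorem 3 invokes boundedness, and the integrable bound $b$ is weaker than that.

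\subsection{Dynamic games.}

Time runs over $t=0,\dots,T-1$, and states lie in Borel subsets of Euclidean spaces. A variable $\zeta^i_k$, with values in a Borel space, collects the initial state $x^i_{k,0}$ and the private noises of DM $k$ of player $i$. Put
\[
m^i_t=\frac1{N_i}\sum_{k=1}^{N_i}\delta_{(x^i_{k,0:t},\,u^i_{k,0:t})},\qquad m_t=(m^1_t,m^2_t),
\]
and let $m_{-1}$ be a constant. At time $t$ the DM observes $y^i_{k,t}$ and chooses $u^i_{k,t}$ on the basis of this observation. The dynamics and costs are
\[
x^i_{k,t+1}=f^i_t(x^i_{k,t},u^i_{k,t},m_t,\zeta^i_k),\qquad
J^i_N=\E\,\frac1{N_i}\sum_{k=1}^{N_i}\sum_{t=0}^{T-1}c^i_t(\omega_0,x^i_{k,t},u^i_{k,t},m_t).
\]

\begin{assumption}\label{as:dyn}\hfill
\begin{enumerate}[label=(\roman*)]
\item Given $\omega_0$, all the $\zeta^i_k$ are independent, and $\zeta^i_k$ has a law $\mu^i_{\omega_0}$ that does not depend on $k$.
\item (Independent reduction.) Given $\omega_0$, all the $\zeta$'s, all decision rules, and all earlier observations and actions, the observations at time $t$ are independent, and $y^i_{k,t}$ has law
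\[
\psi^i_t(y,\omega_0,\zeta^i_k,y^i_{k,0:t-1},u^i_{k,0:t-1},m_{t-1})\,Q^i_t(dy).
\]
Here $Q^i_t\in\PP(\Y^i)$, and $\psi^i_t$ is a bounded Borel probability density that is continuous in its last two arguments jointly.
\item The set $\U^i$ is compact. The maps $f^i_t$ and $c^i_t$ are Borel and jointly continuous in state, action and mean field, and $c^i_t$ is bounded.
\end{enumerate}
\end{assumption}

This covers the model in which \cite{SSY} computes expected costs under its Assumptions 5, 6 and 11 with the independent reduction. We read those assumptions as including conditional independence across teams and a common reference measure within each team. For instance, (ii) holds if each observation is a function of the DM's own states, past actions and fresh noise, with a bounded density that is continuous in those states and actions.

\section{Exchangeable Static Games.}

\subsection{Topology on control policies.}\label{sec:top}

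As in \cite{SSY}, a decision rule $\gamma(du|y)$ is identified with the measure $\gamma(du|y)Q^i(dy)$. The set of rules is thus
\[
\Gamma^i=\{\gamma\in\PP(\Y^i\times\U^i):\ \gamma(\cdot\times\U^i)=Q^i\}.
\]
The next lemma is classical \cite{Schal,MW}. Its short proof, like all other proofs, is in the Appendix.

\begin{lemma}\label{lem:young}
If $\U^i$ is compact, then $\Gamma^i$ is compact and metrizable. Moreover, $\gamma\mapsto\int g\,d\gamma$ is continuous on $\Gamma^i$ for every bounded Borel $g(y,u)$ that is continuous in $u$.
\end{lemma}

The policy sets are $L^i_N=\PP((\Gamma^i)^{N_i})$ for $\PN$ and $L^i=\PP((\Gamma^i)^{\mathbb N})$ for $\PIN$. The set $K^i=\PP(\Gamma^i)$ of randomized rules of a single DM is convex, compact and metrizable. A policy is \emph{privately randomized} if it is a product $\bigotimes_k\rho_k$ with $\rho_k\in K^i$. The symmetric policies with private and with common randomness are, respectively,
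\[
\LPRS^i=\{\rho^{\otimes\mathbb N}:\rho\in K^i\},\qquad
\LCOS^i=\Big\{P_\eta:=\int\rho^{\otimes\mathbb N}\,\eta(d\rho):\ \eta\in\PP(K^i)\Big\}.
\]
Under $P_\eta$ the team draws one $\rho$ from $\eta$, and every DM then uses $\rho$ independently. The draw can be made from a uniform variable on $[0,1]$, so these are the classes of \cite{SSY}.

We use the following theorem of Fan and Glicksberg \cite{Fan,Glicksberg}.
\begin{quote}
(FG) A two-player game with continuous costs on nonempty compact metric spaces has a mixed NE. If the spaces are convex subsets of locally convex spaces, and each cost is quasi-convex in the player's own variable, then it has a pure NE.
\end{quote}

\subsection{Existence of an exchangeable Nash equilibrium for finite teams.}

The following contains \cite[Theorems 1 and 2]{SSY}, once the reference measures of the DMs of a team are replaced by their average. The existence part is the argument of \cite{MW}. Nothing later depends on this theorem.

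\begin{theorem}\label{thm:finite}
Fix $N$ and let $\U^1,\U^2$ be compact. Let the vector $\underline y$ of all observations have, given $\omega_0$, a bounded Borel density $p(\underline y,\omega_0)$ with respect to $(Q^1)^{\otimes N_1}\otimes(Q^2)^{\otimes N_2}$. In place of \eqref{eq:cost}, let player $i$ pay a bounded Borel cost $\hat c^i(\omega_0,\underline u)$ that is continuous in the vector $\underline u$ of all actions. Then there is a NE in $L^1_N\times L^2_N$. If the costs and the conditional law of $\underline y$ are invariant under permutations within each team, there is a NE in which both policies are exchangeable.
\end{theorem}

\subsection{The role of common randomness: a counterexample.}

Theorem 3 of \cite{SSY} asserts that $\PIN$ has a NE in $\LPRS^1\times\LPRS^2$. Let $\omega_0$ and the observations be constant, and take
\begin{equation}\label{eq:example}
\U^i=[0,1],\qquad \Xi^i(\lambda)=\int u\,\lambda(du),\qquad c^1=(\xi^1-\xi^2)^2,\qquad c^2=1-(\xi^1-\xi^2)^2 .
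\end{equation}
The first team wants to match the average action of the second, and the second wants to escape. This is a textbook convex game on the unit square (see \cite{BKS} for the class), played through averages. It satisfies Assumptions 2--4 of \cite{SSY}. As a dynamic game with $T=1$ and constant states, it also satisfies their Assumptions 5, 6 and 11.

\begin{theorem}\label{thm:counter}
In the game \eqref{eq:example}:
\begin{enumerate}[label=(\roman*)]
\item no profile in $\LPRS^1\times\LPRS^2$ is an $\epsilon$-NE of $\PIN$ with $\epsilon<1/8$;
\item no privately randomized profile, symmetric or not, is an $\epsilon$-NE of $\PN$ with $\epsilon<\frac18(1-1/N_2)$.
\end{enumerate}
In particular, Theorems 3 and 6 of \cite{SSY} are false.
\end{theorem}

The proof uses only deviations in which all DMs of a team play one constant action. By (i), nonexistence persists if the costs are perturbed uniformly by less than $1/16$. On the other hand, one shared bit gives an exact NE for every $N$: the first team plays $1/2$, and the second tosses a common fair coin and plays all $0$ or all $1$.

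The gap in \cite{SSY} lies between the two steps of their proof. Step 1 finds a fixed point of best responses computed with \emph{both} mean fields held fixed, which is an equilibrium in the sense of ordinary mean-field games. Step 2 treats this fixed point as optimal against all symmetric deviations of a team. Such a deviation, however, moves the team's own mean field. In \eqref{eq:example} the costs depend on the mean fields alone, so every symmetric private profile is a fixed point in Step 1. If the team's own mean field is allowed to move, the second team's best responses to $\xi^1=1/2$ are ``all play $0$'' and ``all play $1$''. This set is not convex, so the fixed point theorem no longer applies.

\subsection{Existence of a symmetric Nash equilibrium and approximations for finite teams.}

For $\rho\in K^j$, let $\Lambda^j_{\omega}(\rho)\in\PP(\U^j)$ be the law of the action of a DM who uses $\rho$, given $\omega_0=\omega$:
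\[
\int g\,d\Lambda^j_\omega(\rho)=\int\rho(d\gamma)\int g(u)\,p^j(y,\omega)\,\gamma(dy,du).
\]
Define
\begin{align*}
C^i(\omega,\lambda^1,\lambda^2)&=\int c^i\big(\omega,u,\Xi^1(\lambda^1),\Xi^2(\lambda^2)\big)\,\lambda^i(du),\\
F^i(\rho^1,\rho^2)&=\E\,C^i\big(\omega_0,\Lambda^1_{\omega_0}(\rho^1),\Lambda^2_{\omega_0}(\rho^2)\big).
\end{align*}
The \emph{representative game} is the two-player game with strategy sets $K^1,K^2$ and costs $F^1,F^2$. In it each player controls its own mean field. For mixed strategies $\eta^j\in\PP(K^j)$ we write $F^i(\eta^1,\eta^2)$ for the expected cost.

\begin{lemma}[Averaging]\label{lem:avg}
Under Assumptions \ref{as:obs} and \ref{as:cost}, $F^1$ and $F^2$ are continuous. There are numbers $\delta_N$, tending to $0$ as $N\to\infty$, such that for $i=1,2$ and all $\rho^j_k\in K^j$,
\begin{equation}\label{eq:avg}
\Big|J^i_N\Big(\bigotimes_k\rho^1_k,\bigotimes_k\rho^2_k\Big)-F^i(\bar\rho^1,\bar\rho^2)\Big|\le\delta_N,
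\qquad\text{where }\ \bar\rho^j=\frac1{N_j}\sum_{k=1}^{N_j}\rho^j_k .
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:obs} and \ref{as:cost}:
\begin{enumerate}[label=(\roman*)]
\item $\PIN$ has a NE in $\LCOS^1\times\LCOS^2$, among all policies in $L^1\times L^2$;
\item $(P_{\eta^1},P_{\eta^2})$ is a NE of $\PIN$ if and only if $(\eta^1,\eta^2)$ is a mixed NE of the representative game;
\item every such NE is a $2\delta_N$-NE of $\PN$, among all policies in $L^1_N\times L^2_N$.
\end{enumerate}
\end{theorem}

By \eqref{eq:avg}, any deviation of a large team, however asymmetric or correlated, acts like a mixed strategy in the representative game. This is why no representation theorem for exchangeable policies is needed. Part (iii) includes the approximation result \cite[Theorem 4]{SSY}, which is valid whenever the private equilibrium it refers to exists.

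\subsection{When private randomness suffices.}

\begin{theorem}\label{thm:private}
Under Assumptions \ref{as:obs} and \ref{as:cost}, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $\PIN$ has a NE in $\LPRS^1\times\LPRS^2$;
\item the representative game has a pure NE;
\item along some sequence $N\to\infty$, the games $\PN$ have privately randomized, not necessarily symmetric, $\epsilon_N$-NE with $\epsilon_N\to0$.
\end{enumerate}
They hold if each $F^i$ is quasi-convex in $\rho^i$.
\end{theorem}

Since $\Lambda^i_\omega$ is affine, the last condition holds if each $C^i$ is convex in $\lambda^i$. This is so, for example, when $c^i$ does not depend on the team's own mean field $\xi^i$. For such games the conclusion of \cite[Theorem 3]{SSY} is true as printed.

\section{Exchangeable Dynamic Games.}

Let $\Gamma^i_t$ be the set of rules defined in Section \ref{sec:top}, with $Q^i_t$ in place of $Q^i$. A rule is now an element $\gamma=(\gamma_0,\dots,\gamma_{T-1})$ of the compact metrizable space $\Gamma^i=\prod_t\Gamma^i_t$. Given the past, a DM with rule $\gamma$ draws $(y_t,u_t)$ from $\psi^i_t(y,\dots)\gamma_t(dy,du)$. The set $K^i$ and the policy classes are defined from $\Gamma^i$ as before. Only the averaging lemma needs a new proof.

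\begin{lemma}\label{lem:dyn}
Under Assumption \ref{as:dyn}, there are continuous functions $F^1,F^2$ on $K^1\times K^2$ and numbers $\delta_N\to0$ for which \eqref{eq:avg} holds.
\end{lemma}

Here $F^i$ is the cost of player $i$ in the McKean--Vlasov system \eqref{eq:mkv} below. The proof is the usual induction over time for mean-field systems (compare \cite{SBR}), with each DM's rule carried along as part of its state.

\begin{theorem}\label{thm:dyn}
Under Assumption \ref{as:dyn}, all conclusions of Theorems \ref{thm:main} and \ref{thm:private} hold for the dynamic games, with the representative game given by Lemma \ref{lem:dyn}.
\end{theorem}

We do not claim this under the nested reduction of \cite[Assumption 8(ii)]{SSY}. Already for $T=1$ that condition allows arbitrarily correlated signals for the two teams, and Bayesian games of such generality can lack equilibria \cite{Hellman}.

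\section{Conclusion.}

Under the assumptions above, a game between two large teams is uniformly close to a continuous two-player game on compact sets. Symmetric equilibria with common randomness correspond to mixed equilibria of that game, which always exist. Symmetric equilibria with private randomness correspond to its pure equilibria, which need not exist. Large teams can therefore dispense with asymmetry, but not in general with common randomness.

\section{Appendix.}

\subsection{Proof of Lemma \ref{lem:young}.}

The measures in $\Gamma^i$ have the same tight marginal on $\Y^i$, and $\U^i$ is compact. So $\Gamma^i$ is tight. It is also closed in the metrizable space $\PP(\Y^i\times\U^i)$, hence compact by Prokhorov's theorem.

The map $y\mapsto g(y,\cdot)$ belongs to $L^1(Q^i;C(\U^i))$, in which bounded continuous maps are dense. Hence there are bounded continuous $g_n$ with $\int\sup_u|g-g_n|\,dQ^i\to0$. Thus $\gamma\mapsto\int g\,d\gamma$ is a uniform limit of the continuous functions $\gamma\mapsto\int g_n\,d\gamma$. \qed

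\subsection{Proof of Theorem \ref{thm:finite}.}

For fixed rules, the cost of player $i$ is the integral of $g^i(\underline y,\underline u)=\E[p(\underline y,\omega_0)\hat c^i(\omega_0,\underline u)]$ against $\bigotimes_{j,k}\gamma^j_k$. The function $g^i$ is bounded, Borel and continuous in $\underline u$. The product measure depends continuously on its factors and has a fixed $\underline y$-marginal. By Lemma \ref{lem:young} for the product spaces, the cost is continuous on $(\Gamma^1)^{N_1}\times(\Gamma^2)^{N_2}$. So (FG) gives a NE in $L^1_N\times L^2_N$.

Under the invariance hypothesis, permuting the rules within a team changes neither cost. Hence averaging a policy over all permutations changes neither cost, against any opposing policy. Averaging both policies of a NE therefore gives an exchangeable NE. \qed

\subsection{Proof of Theorem \ref{thm:counter}.}

Take a privately randomized profile. Let $M^i$ be the average action of player $i$, and $a^i=\E M^i$. Then $J^1_N=\E(M^1-M^2)^2=1-J^2_N$.

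If all DMs of player 1 deviate to the action $a^2$, its cost becomes $\operatorname{Var}M^2\le1/(4N_2)$, because $M^2$ is an average of $N_2$ independent variables in $[0,1]$. If all DMs of player 2 deviate to an endpoint $e\in\{0,1\}$ with $|e-a^1|\ge1/2$, its cost becomes $1-\E(M^1-e)^2\le3/4$. An $\epsilon$-NE of $\PN$ therefore satisfies
\[
1=J^1_N+J^2_N\le\frac1{4N_2}+\frac34+2\epsilon,
\]
which proves (ii).

For a profile in $\LPRS^1\times\LPRS^2$, the numbers $a^1,a^2$ do not depend on $N$, so the same two deviations serve for all $N$. An $\epsilon$-NE of $\PIN$ then satisfies $1\le J^1_\infty+J^2_\infty\le\frac34+2\epsilon$, which proves (i). \qed

\subsection{Proof of Lemma \ref{lem:avg}.}

By Lemma \ref{lem:young}, each $\Lambda^j_\omega$ is continuous, and it is clearly affine. By Assumption \ref{as:cost}, $C^i(\omega,\cdot)$ is continuous on the compact space $\PP(\U^1)\times\PP(\U^2)$, with values in $[0,b(\omega)]$. So $F^i$ is continuous by dominated convergence.

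Choose $(g^j_l)_{l\ge1}$ dense in the unit ball of $C(\U^j)$, and metrize $\PP(\U^1)\times\PP(\U^2)$ by
\[
d(\lambda,\nu)^2=\sum_{j=1}^2\sum_{l\ge1}2^{-l}\Big(\int g^j_l\,d\lambda^j-\int g^j_l\,d\nu^j\Big)^2 .
\]
Let $w(\omega,r)$ be the supremum of $|C^i(\omega,\lambda)-C^i(\omega,\nu)|$ over $i$ and $d(\lambda,\nu)<r$. It is Borel in $\omega$, since a countable dense set of pairs suffices. It is at most $b(\omega)$, and tends to $0$ as $r\downarrow0$ by uniform continuity.

Given $\omega_0$, the actions $u^j_k$ are independent with laws $\Lambda^j_{\omega_0}(\rho^j_k)$, and the average of these laws is $\bar\lambda^j:=\Lambda^j_{\omega_0}(\bar\rho^j)$. So $\int g^j_l\,d\hat\lambda^j$ has conditional mean $\int g^j_l\,d\bar\lambda^j$ and conditional variance at most $1/N_j$. Hence
\[
\E\big[d(\hat\lambda,\bar\lambda)^2\,\big|\,\omega_0\big]\le\alpha_N:=\frac1{N_1}+\frac1{N_2}.
\]
Now $J^i_N=\E\,C^i(\omega_0,\hat\lambda)$ and $F^i(\bar\rho^1,\bar\rho^2)=\E\,C^i(\omega_0,\bar\lambda)$. Splitting on the event $d(\hat\lambda,\bar\lambda)<\alpha_N^{1/4}$ and using Chebyshev's inequality gives \eqref{eq:avg} with
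\[
\delta_N=\E\,w(\omega_0,\alpha_N^{1/4})+\alpha_N^{1/2}\,\E\,b(\omega_0).
\]
This tends to $0$ by dominated convergence. \qed

\subsection{Proof of Theorem \ref{thm:main}.}

Take $\rho^j_k=\rho^j$ for all $k$ in \eqref{eq:avg}, and integrate with respect to $\eta^1\otimes\eta^2$. For all $\eta^1,\eta^2$ this gives
\begin{equation}\label{eq:sym}
|J^i_N(P_{\eta^1},P_{\eta^2})-F^i(\eta^1,\eta^2)|\le\delta_N,
\qquad\text{so}\qquad J^i_\infty(P_{\eta^1},P_{\eta^2})=F^i(\eta^1,\eta^2).
\end{equation}
Hence, if $(P_{\eta^1},P_{\eta^2})$ is a NE of $\PIN$, then $(\eta^1,\eta^2)$ is a mixed NE of the representative game.

Conversely, let $(\eta^1,\eta^2)$ be a mixed NE, and let $P$ be any policy of player 1. Let $\sigma_N\in\PP(K^1)$ be the law of $\frac1{N_1}\sum_{k\le N_1}\delta_{\gamma_k}$ under $P$. Take $\rho^1_k=\delta_{\gamma_k}$ and $\rho^2_k=\rho^2$ in \eqref{eq:avg}, and integrate with respect to $P\otimes\eta^2$. Together with the equilibrium property and \eqref{eq:sym}, this gives
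\[
J^1_N(P,P_{\eta^2})\ \ge\ F^1(\sigma_N,\eta^2)-\delta_N\ \ge\ F^1(\eta^1,\eta^2)-\delta_N\ \ge\ J^1_N(P_{\eta^1},P_{\eta^2})-2\delta_N .
\]
The same holds for player 2, so the profile is a $2\delta_N$-NE of $\PN$. Taking the upper limit in $N$ shows that it is a NE of $\PIN$. This proves (ii) and (iii). A mixed NE exists by (FG), which proves (i). \qed

\subsection{Proof of Theorem \ref{thm:private}.}

Theorem \ref{thm:main} with Dirac measures $\eta^1,\eta^2$ shows that (a) and (b) are equivalent and imply (c).

Assume (c), and let $\bar\rho^1_N,\bar\rho^2_N$ be the averages of the DMs' randomized rules. Let all DMs of player 1 deviate to one $\rho\in K^1$. By \eqref{eq:avg},
\[
F^1(\bar\rho^1_N,\bar\rho^2_N)\le F^1(\rho,\bar\rho^2_N)+\epsilon_N+2\delta_N ,
\]
and likewise for player 2. The sequence $(\bar\rho^1_N,\bar\rho^2_N)$ has a limit point by compactness, and this point is a pure NE by continuity. So (b) holds. Finally, quasi-convexity implies (b) by (FG). \qed

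\subsection{Proof of Lemma \ref{lem:dyn}.}

Consider a sequence $N\to\infty$ and privately randomized profiles whose averages $(\bar\rho^1,\bar\rho^2)$ converge to some $\rho=(\rho^1,\rho^2)$. In Steps 1 and 2 we show that $J^i_N$ converges to a limit that depends only on $\rho$. Step 3 deduces the lemma from this.

\medskip\noindent\emph{Step 1: the limit system.}
Condition on $\omega_0=\omega$ and drop $\omega$ from the notation. The \emph{record} of a DM at time $t=-1,\dots,T-1$ is $s_t=(\zeta,y_{0:t},\gamma,u_{0:t})$. Let $\hat\nu^i_t$ be the empirical measure of the records of player $i$. Call a bounded Borel function of $s_t$, and possibly of a mean field $m$, \emph{regular} if it is jointly continuous in all arguments other than $(\zeta,y_{0:t})$. We write $\nu\varphi=\int\varphi\,d\nu$.

The earlier mean fields are marginals of $m_{t-1}$. Solving the state equation therefore gives $(x_{0:t},u_{0:t})=X^i_t(s_t,m_{t-1})$, where $X^i_t$ is Borel and continuous in $(u_{0:t},m_{t-1})$. Thus $m^i_t$ is the image of $\hat\nu^i_t$ under $X^i_t(\cdot,m_{t-1})$. Starting from $\nu^i_{-1}=\mu^i\otimes\rho^i$ and $\bar m_{-1}=m_{-1}$, define recursively
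\begin{equation}\label{eq:mkv}
\begin{aligned}
\nu^i_t(ds_{t-1},dy,du)&=\nu^i_{t-1}(ds_{t-1})\,\psi^i_t(y,s_{t-1},\bar m_{t-1})\,\gamma_t(dy,du),\\
\bar m^i_t&=\text{the image of $\nu^i_t$ under }X^i_t(\cdot,\bar m_{t-1}).
\end{aligned}
\end{equation}

\medskip\noindent\emph{Step 2: convergence.}
We prove the following by induction, with convergence in probability:
\[
(A_t)\quad \hat\nu^i_t\varphi\to\nu^i_t\varphi\ \text{ for $i=1,2$ and all regular }\varphi(s_t);\qquad\qquad (B_t)\quad m_t\to\bar m_t .
\]
First note that if $(A_t)$ holds and a random mean field $m$ converges in probability to a deterministic $\bar m$, then
\begin{equation}\label{eq:subst}
\hat\nu^i_t\,\varphi(\cdot,m)\to\nu^i_t\,\varphi(\cdot,\bar m)\qquad\text{for every regular }\varphi(s_t,m).
\end{equation}
To see this, let $w_r(\zeta,y_{0:t})$ be the supremum of $|\varphi(s_t,m')-\varphi(s_t,\bar m)|$ over $\gamma$, $u_{0:t}$, and $m'$ in the open ball of radius $r$ about $\bar m$. It is Borel by separability, hence regular. It tends to $0$ as $r\downarrow0$, because $(\gamma,u_{0:t})$ ranges over a compact set. With probability tending to one, replacing $m$ by $\bar m$ changes the left side of \eqref{eq:subst} by at most $\hat\nu^i_tw_r$. This bound converges to $\nu^i_tw_r$, which tends to $0$ as $r\downarrow0$. So \eqref{eq:subst} follows from $(A_t)$.

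At $t=-1$ the records are independent. Hence $\hat\nu^i_{-1}\varphi$ has variance at most $\|\varphi\|_\infty^2/N_i$ and mean $(\mu^i\otimes\bar\rho^i)\varphi$. The mean converges to $\nu^i_{-1}\varphi$, since $\gamma\mapsto\int\varphi(\zeta,\gamma)\mu^i(d\zeta)$ is continuous. This gives $(A_{-1})$, and $(B_{-1})$ is trivial.

Assume $(A_{t-1})$ and $(B_{t-1})$. For regular $\varphi(s_t)$ put
\[
\varphi'(s_{t-1},m)=\int\varphi(s_{t-1},y,u)\,\psi^i_t(y,s_{t-1},m)\,\gamma_t(dy,du).
\]
This function is regular. Indeed, let $(\gamma^n,u^n_{0:t-1},m^n)$ converge, with $(\zeta,y_{0:t-1})$ fixed, and let $g_n(y,u)$ and $g(y,u)$ be the corresponding integrands. They are uniformly bounded, and $g_n\to g$ uniformly in $u$ for each $y$. So, by dominated convergence and Lemma \ref{lem:young},
\[
\Big|\int g_n\,d\gamma^n_t-\int g\,d\gamma_t\Big|\le\int\sup_u|g_n-g|\,dQ^i_t+\Big|\int g\,d\gamma^n_t-\int g\,d\gamma_t\Big|\to0 .
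\]
Given all records at time $t-1$, the records at time $t$ are independent. So $\hat\nu^i_t\varphi$ has conditional variance at most $\|\varphi\|_\infty^2/N_i$ and conditional mean $\hat\nu^i_{t-1}\varphi'(\cdot,m_{t-1})$. By \eqref{eq:subst}, this mean converges to $\nu^i_{t-1}\varphi'(\cdot,\bar m_{t-1})=\nu^i_t\varphi$. This proves $(A_t)$. Next, for any bounded continuous $h$, apply \eqref{eq:subst} to $h\circ X^i_t$ with $m=m_{t-1}$. It gives $m^i_th\to\bar m^i_th$, which proves $(B_t)$.

The realized cost of player $i$ is
\[
C^i(\omega,m_{T-1}):=\sum_{t=0}^{T-1}\int c^i_t(\omega,x_t,u_t,m_t)\,dm^i_t,
\]
a bounded continuous function of $m_{T-1}$. So its conditional expectation given $\omega_0=\omega$ converges to $C^i(\omega,\bar m_{T-1})$, which is therefore Borel in $\omega$. By bounded convergence,
\begin{equation}\label{eq:limit}
J^i_N\to F^i(\rho):=\E\,C^i(\omega_0,\bar m_{T-1}).
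\end{equation}

\medskip\noindent\emph{Step 3: continuity and uniformity.}
Let $\rho_n\to\rho$. By \eqref{eq:limit} for each fixed $n$, there are team sizes $N(n)\to\infty$ such that, when all DMs of player $j$ use $\rho^j_n$, the cost $J^i_{N(n)}$ is within $1/n$ of $F^i(\rho_n)$. By \eqref{eq:limit} again, these costs converge to $F^i(\rho)$. So $F^i$ is continuous.

Let $\delta_N$ be the supremum of the left side of \eqref{eq:avg}. If $\delta_N\not\to0$, there is a sequence of profiles with $N\to\infty$ along which that side stays bounded away from $0$. By compactness we may assume that their averages converge to some $\rho$. Then both terms in \eqref{eq:avg} converge to $F^i(\rho)$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:dyn}.}

The proofs of Theorems \ref{thm:main} and \ref{thm:private} use only the convexity and compactness of $K^i$, the continuity of $F^i$, and \eqref{eq:avg}. By Lemma \ref{lem:dyn}, they apply without change. \qed

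\begin{thebibliography}{99}

\bibitem{AB} V.~Anantharam and V.~Borkar. Common randomness and distributed control: a counterexample. \emph{Systems \& Control Letters}, 56:568--572, 2007.

\bibitem{BK} E.~Bayraktar and A.~D. Kara. Mean-field control with a common hidden state under decentralized observations. arXiv:2606.19639, 2026.

\bibitem{BKS} H.~F. Bohnenblust, S.~Karlin, and L.~S. Shapley. Games with continuous, convex pay-off. In \emph{Contributions to the Theory of Games I}. Princeton University Press, 1950.

\bibitem{Fan} K.~Fan. Fixed-point and minimax theorems in locally convex topological linear spaces. \emph{Proc. Natl. Acad. Sci. USA}, 38:121--126, 1952.

\bibitem{Glicksberg} I.~L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proc. Amer. Math. Soc.}, 3:170--174, 1952.

\bibitem{GAT} Y.~Guan, M.~Afshari, and P.~Tsiotras. Zero-sum games between large-population teams: reachability-based analysis under mean-field sharing. arXiv:2303.12243, 2023.

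\bibitem{Hellman} Z.~Hellman. A game with no Bayesian approximate equilibria. \emph{J. Econom. Theory}, 153:138--151, 2014.

\bibitem{HBY} I.~Hogeboom-Burr and S.~Y\"uksel. Zero-sum games involving teams against teams: existence of equilibria, and comparison and regularity in information. arXiv:2206.12048, 2022.

\bibitem{Lacker} D.~Lacker. Limit theory for controlled McKean--Vlasov dynamics. \emph{SIAM J. Control Optim.}, 55(3):1641--1672, 2017.

\bibitem{LL} G.~Lambrecht and M.~Lauri\`ere. Discrete-time mean field type games: probabilistic setup. arXiv:2512.24313.

\bibitem{MW} P.~R. Milgrom and R.~J. Weber. Distributional strategies for games with incomplete information. \emph{Math. Oper. Res.}, 10:619--632, 1985.

\bibitem{SBR} N.~Saldi, T.~Ba\c{s}ar, and M.~Raginsky. Markov--Nash equilibria in mean-field games with discounted cost. \emph{SIAM J. Control Optim.}, 56(6):4256--4287, 2018.

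\bibitem{SSY} S.~Sanjari, N.~Saldi, and S.~Y\"uksel. Nash equilibria for exchangeable team against team games, their mean field limit, and role of common randomness. arXiv:2210.07339, October 2022. Later version in \emph{SIAM J. Control Optim.}, 62(3):1437--1464, 2024.

\bibitem{SSYteam} S.~Sanjari, N.~Saldi, and S.~Y\"uksel. Optimality of independently randomized symmetric policies for exchangeable stochastic teams with infinitely many decision makers. \emph{Math. Oper. Res.}, 48(3), 2023.

\bibitem{Schal} M.~Sch\"al. On dynamic programming: compactness of the space of policies. \emph{Stochastic Process. Appl.}, 3:345--364, 1975.

\bibitem{SV} L.~J. Schulman and U.~V. Vazirani. The duality gap for two-team zero-sum games. In \emph{ITCS 2017}, LIPIcs 67, 56:1--56:8, 2017.

\bibitem{SKM} J.~Subramanian, A.~Kumar, and A.~Mahajan. Mean-field games among teams. arXiv:2310.12282, 2023.

\end{thebibliography}

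\end{document}
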